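# Convergence of stochastic approximation projected on a cube is undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a convergent Robbins–Monro algorithm still converges after it is projected on a large set. For a linear mean field with a Hurwitz matrix, it always does on a Euclidean ball centred at the origin, and no other convex shape has this property. For a cube, we prove that the question is undecidable, even in a fixed dimension and when the root is the only stationary point of the projected ODE. In fact, the matrices that give convergence under every admissible noise are recursively inseparable from those for which 99% of the cube is attracted to cycles on its boundary. In particular, almost sure convergence with step sizes $1/n$ and Gaussian noise is undecidable.

*MSC2020:* 62L20 (34D23, 03D35)

## 1. Introduction

Stochastic approximation locates a root of a function $h:\mathbb R^d\to\mathbb R^d$ from noisy evaluations. To keep the iterates bounded, one often projects them on a compact convex set $K$, which gives

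$$x_{n+1}=\Pi_K\big(x_n+\gamma_n(h(x_n)+e_n+r_n)\big),\qquad x_1\in K. \tag{SA}$$

We call the step sizes and the noise *admissible* if

$$\gamma_n>0,\qquad \gamma_n\to0,\qquad \sum_n\gamma_n=\infty, \tag{Con-$\gamma$}$$

$$r_n\to0\quad\text{and}\quad \sum_n\gamma_ne_n\ \text{ converges, almost surely.} \tag{Con-$e$-$r$}$$

For a hyperrectangle $K$, Borowski and Miasojedow [3] complete an argument of Kushner and Yin [10] and show that (SA) follows a projected ODE. To obtain convergence, they assume that this ODE has a Lyapunov function. They regard the exact shape of $K$ as secondary, because its main purpose is to bound the iterates.

This suggests a question. *If the algorithm converges without projection, can one tell whether it still converges after projection on a sufficiently large cube?* We consider the simplest case,

$$h(x)=A(x-x^*),\qquad A\ \text{Hurwitz}, \tag{1.1}$$

in which all eigenvalues of $A$ have negative real parts and the unprojected algorithm always converges to $x^*$. Projection is known to create spurious stationary points, see for instance [7]. For (1.1), however, these can be found by solving finitely many systems of linear inequalities, so one might hope for a criterion of Routh–Hurwitz type. In control theory the corresponding ODE is called a linear system with state saturation. Sufficient conditions for its stability are known [11], and the planar case is treated in [12].

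We prove that no general criterion exists (Theorem 4.3). The difficulty comes from the shape of $K$: on a large Euclidean ball, the Hurwitz condition alone is sufficient (Proposition 4.2).

The closest earlier result is due to Blondel, Bournez, Koiran and Tsitsiklis [2], who proved that global stability of discrete-time saturated linear systems is undecidable. Their result does not transfer to (SA), whose vanishing steps lead to continuous time. Gamarnik and Katz [5] proved undecidability of stability for a constant drift with oblique reflection in an orthant, with the dimension and the starting point as part of the input. Recent undecidability results in continuous time concern polynomial vector fields [8, 14], and the flow $\dot x=-x+[Ax]_+$ together with related Hawkes processes [1].

In our setting the vector field is linear and stable, and the orthogonal projection is the only nonlinearity. The dimension is fixed, although it is large and we do not try to minimise it. Moreover, both of the alternatives that we construct persist under noise.

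Section 2 collects facts on projected ODEs. Section 3 constructs the matrices, in Theorem 3.1. Section 4 derives the consequences for (SA).

## 2. Preliminary concepts

We write $|\cdot|$ for the maximum norm and $\|\cdot\|$ for the Euclidean norm, and use the same symbols for the induced matrix norms. Distances refer to $|\cdot|$. Put $Q_d=[-1,1]^d$, $\mathbf 1=(1,\dots,1)$ and $\operatorname{sat}(s)=\min\{1,\max\{0,s\}\}$.

Let $K$ be a hyperrectangle with normal cones $N_K(x)$, and let $h$ be Lipschitz. We abbreviate the projected ODE $\dot x\in h(x)-N_K(x)$ to

$$\dot x\doteq h(x).$$

It means that, almost everywhere, $\dot x^i=h^i(x)$, except that $\dot x^i=0$ when $x^i$ is at an endpoint of its range and $h^i(x)$ points outwards. Solutions exist, are unique, and form a continuous semiflow $\phi_t$ on $K$, see [4]. Neighbourhoods are always relative to $K$.

**Definition 2.1.** A nonconstant periodic orbit $\Gamma$ is *absorbing* if $\phi_T(O)\subseteq\Gamma$ for some $T$ and some open set $O$ that meets $\Gamma$. Its *basin* is the set of points whose solutions reach $\Gamma$ in finite time.

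The basin equals $\bigcup_t\phi_t^{-1}(O)$. It is therefore open, and each of its compact subsets reaches $\Gamma$ in bounded time. We shall use three further facts.

**(P1)** Invertible affine changes of individual coordinates turn projected ODEs into projected ODEs. Multiplying $h$ by a positive number only rescales time.

**(P2)** Consider a scalar equation $\dot p\doteq f(t)$ on a compact interval. Its solutions preserve order, and $\dot p\ge f$ below the upper endpoint. Looking at the last visit to that endpoint gives

$$p(t)\ge p(t_0)+\min_{t_0\le s\le t}\int_s^tf. \tag{2.1}$$

If $f$ is periodic with positive mean, the lowest solution reaches the upper endpoint in bounded time. From then on all solutions coincide. One of them is periodic, because the period map has a fixed point. The case of negative mean is symmetric.

Thus an absorbing orbit extends to an absorbing orbit when we append a variable $\dot p\doteq\ell(x)$ that does not affect $x$, provided $\ell$ has nonzero mean along the orbit. The new basin places no restriction on $p$.

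**(P3)** Suppose that at $x^0$ some coordinates are at endpoints, with right-hand sides pointing strictly outwards. Let $\mathcal F$ be the face obtained by fixing these coordinates. For each $\kappa>0$, every solution starting close enough to $x^0$ reaches $\mathcal F$ before time $\kappa$, and stays within $\kappa$ of $x^0$ meanwhile.

Indeed, let $H\geq1$ bound $|h|$ and its Lipschitz constant, and let $2c$ be the least outward speed at $x^0$. We may assume $\kappa\le c/H$, and then an initial distance of $c\kappa/(2H)$ suffices. For rational affine data this distance is computable.

We also need a quantitative form of the ODE method. It follows from the Lipschitz property of reflection on an interval [9], whose short proof we include.

**Lemma 2.2.** Let $\phi$ be the semiflow of $\dot x\doteq Ax$ on $Q_d$. Let $X$ be a càdlàg path in $Q_d$ with

$$X(t)=X(0)+\int_0^tAX(s)\,ds+E(t)-Z(t),$$

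where $Z(0)=0$ and $Z$ is right-continuous with locally bounded variation. Assume that $dZ^i\le0$ on $\{X^i<1\}$ and $dZ^i\ge0$ on $\{X^i>-1\}$. Then

$$|X(t)-\phi_t(X(0))|\le2e^{2|A|t}\sup_{s\le t}|E(s)|.$$

*Proof.* Let $\tilde X(t)=\phi_t(X(0))$, and let $\tilde Z$ be its reflection term. Put $\lambda=\sup_{[0,t]}|X+Z-\tilde X-\tilde Z|$. At times in $[0,t]$ when $Z^i-\tilde Z^i>\lambda$, we have $X^i<\tilde X^i$. Hence $d(Z^i-\tilde Z^i)\le0$ on this set of times, and $Z^i-\tilde Z^i$, which starts at zero, cannot exceed $\lambda$. By symmetry $|Z-\tilde Z|\le\lambda$, so

$$|X(t)-\tilde X(t)|\le2\lambda\le2\sup_{s\le t}|E(s)|+2|A|\int_0^t|X-\tilde X|.$$

Gronwall's inequality completes the proof. ∎

Now consider (SA) with (1.1) and $K=RQ_d$. Put $t_n=\sum_{k<n}\gamma_k$ and

$$\Delta_n=\sup_{l\ge n}\Big\{\gamma_l+\frac1R\Big(|x^*|+|r_l|+\Big|\sum_{k=n}^l\gamma_ke_k\Big|\Big)\Big\}.$$

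For admissible steps and noise, $\Delta_n$ decreases to $|x^*|/R$ almost surely. Lemma 2.2 applies to the path defined for $t_l\le t_n+t<t_{l+1}$ by

$$X(t)=\frac{x_l}R,\qquad E(t)=\frac1R\sum_{k=n}^{l-1}\gamma_k(e_k+r_k-Ax^*)-(t_n+t-t_l)\frac{Ax_l}R.$$

On $[0,T]$ we have $|E|\le(1+T)(1+|A|)\Delta_n$. Hence, with $C_T\geq1$ depending only on $A$ and $T$,

$$\big|x_l/R-\phi_{t_l-t_n}(x_n/R)\big|\le C_T\Delta_n\qquad\text{whenever }0\le t_l-t_n\le T. \tag{2.2}$$

Finally, fix a deterministic Turing machine $U$ such that *no computable set contains all words accepted by $U$ and no word rejected by $U$*. Such a machine exists by the classical theorem on recursively inseparable sets [13]. On some words $U$ does not halt. We assume that it always makes at least one step.

## 3. Results

Our main construction is the following.

**Theorem 3.1.** There are a dimension $d$ and an algorithm that, given a word $w$ and a rational $\varepsilon\in(0,1)$, returns a Hurwitz matrix $A\in\mathbb Z^{d\times d}$ with the following properties. The origin is the only stationary point of $\dot x\doteq Ax$ on $Q_d$, and:

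1. if $U$ rejects $w$, then every solution tends to $0$;
2. if $U$ accepts $w$, then there is an absorbing periodic orbit $\Gamma\subseteq\partial Q_d$, and the basins of $\Gamma$ and $-\Gamma$ together contain
$$\mathcal B_\varepsilon=\{x\in Q_d:\ |x^{d-1}-x^d|\ge\varepsilon\}.$$

The set $\mathcal B_\varepsilon$ occupies at least the fraction $1-\varepsilon$ of the volume of the cube.

The key observation is that the faces of a cube permit exact arithmetic. Drive two variables from one face to the opposite face by the same linear ramp, adding an offset to one of the two inputs. Their paths are then translates in time, and the integral of their difference is proportional to the offset. This gives an exact addition in finite time.

Two difficulties remain. Assertion 1 concerns every initial point, including points that encode no computation of $U$. Also, the whole system must be linear and Hurwitz. We treat the first difficulty in Lemmas 3.2–3.4 and the second in Lemma 3.5.

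A *stack program* has $\nu$ stacks, each holding a finite or infinite word over a finite alphabet $\Sigma$. One letter $\bullet$ is called a token. To each tuple of first letters the program assigns one of three instructions:

- *stop*;
- *restart*, which sets every stack to $\bullet^\infty$;
- for every $i$, replace a specified finite prefix $\omega_i$ of stack $i$ by a specified finite word $\omega_i'$.

If stack $i$ does not begin with $\omega_i$, we allow its new content to be arbitrary. A run ends at a stop instruction or when a stack is empty. The next lemma adapts the recursive calls in Hooper's proof [6] that immortality of Turing machines is undecidable.

**Lemma 3.2.** From $w$ one can compute a stack program such that:

1. if $U$ rejects $w$, then every run is finite, and the run from $(\bullet^\infty,\dots,\bullet^\infty)$ reaches a stop instruction;
2. if $U$ accepts $w$, then the run from $(\bullet^\infty,\dots,\bullet^\infty)$ reaches a restart.

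In both cases, all stacks remain infinite in the run from $(\bullet^\infty,\dots,\bullet^\infty)$. The number $\nu$, the alphabet and the set of stopping tuples do not depend on $w$.

*Proof.* Four work stacks store the two halves of the tape of $U$, its state, and a history. We use four operations on them.

- *Open* pushes $w\#$, $\#$ and the initial state on the first three stacks.
- *Forward* performs one step of $U$ above the markers $\#$, which are read as blanks and kept in place. It pushes a letter describing this step on the history stack. If $U$ accepts, it restarts. If $U$ rejects, it stops.
- *Backward* pops a history letter and undoes the step it describes.
- *Close* removes the words pushed by open.

Each operation is an instruction of the allowed kind, and only open and close depend on $w$.

Take two more stacks $S_0,S_1$. For $j\in\{0,1\}$ and $j'=1-j$, define the procedure $P_j$ as follows, where *test* means "stop unless $S_j$ begins with a token".

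1. Open. Push $\#$ on $S_{j'}$.
2. While $S_j$ begins with a token: call $P_{j'}$; test; move a token from $S_j$ to $S_{j'}$; forward.
3. While $S_{j'}$ begins with a token: backward; move a token from $S_{j'}$ to $S_j$; call $P_{j'}$; test.
4. Pop $S_{j'}$. Close. Return.

A further stack holds return addresses. A return from $P_j$ pops it and resumes at the indicated one of the two tests in $P_{j'}$. The first letter of a last stack gives the current position in the program, with $\bullet$ denoting the beginning of $P_0$. All meaningless tuples are assigned the instruction stop.

Suppose that $U$ halts on $w$ after $\tau$ steps. The *budget* of a call of $P_j$ is the number $n\le\infty$ of leading tokens of $S_j$ on entry. Provided no empty stack is met, the following holds.

$(*)$ If $n<\tau$, the call returns with the work, token and return stacks restored. If $n\ge\tau$, it restarts or stops according as $U$ accepts or rejects $w$. All prefixes match during the call.

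For $n<\tau$ this follows by induction. The inner calls have budgets $0,\dots,n-1$ and then $n-1,\dots,0$, so they change nothing, and line 3 undoes line 2. For $n\ge\tau$, the inner calls with budgets $0,\dots,\tau-1$ return, so line 2 completes the computation of $U$. Taking $n=\infty$ proves all the claims about the run from $(\bullet^\infty,\dots,\bullet^\infty)$.

Now let $U$ reject $w$, and suppose that some run is infinite. By $(*)$, it contains no restart, and every call made during it has budget less than $\tau$ and returns. Delete these completed calls. What remains is a succession of final segments of procedures, each after the first being entered by a return. Each segment is finite, because successive budgets increase in line 2, decrease in line 3, and lie in $[0,\tau)$. Hence there are infinitely many segments.

Let the $i$-th segment belong to $P_j$, and let $n_i$ be the number of leading tokens of $S_j$ at its end. The next segment belongs to $P_{j'}$. If $n_i\ge1$, its line 3 makes a call with budget at least $n_i-1$. Therefore $n_i\le\tau$.

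That segment also begins with a test, so $S_{j'}$ has a leading token. Before it ends, all leading tokens of $S_j$ are moved to $S_{j'}$. Thus $n_{i+1}\ge n_i+1$ for every $i$, a contradiction. ∎

We next pass to real numbers, using a standard encoding of stacks as in [2, 15].

**Lemma 3.3.** There are integers $\mu$ and $N\ge3$, a rational $\rho_0>0$, a vertex $y^0$ of $[0,1]^\mu$ and a distinguished coordinate $\varphi$ with the following property. From $w$ one can compute a list of instructions

$$y^{i_j}\leftarrow\operatorname{sat}\big(y^{i_j}+\ell_j(y)\big),\qquad j=0,\dots,N-1, \tag{3.1}$$

where $\ell_j$ is a rational affine function not involving $y^{i_j}$. The map $G:[0,1]^\mu\to[0,1]^\mu$ given by one pass through the list satisfies:

1. if $U$ rejects $w$, then under repeated passes from any starting point, $\varphi=0$ from some instruction on;
2. if $U$ accepts $w$, there are a point $y^*$, an even $n\geq2$ and a set $\mathcal W$ such that, for $y\in\mathcal W$, we have $G^n(y)=y^*$ and $\varphi(G^l(y))=1$ for all $l\ge1$. The set $\mathcal W$ contains a neighbourhood of $y^*$ and all points within $\rho_0$ of $y^0$.

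*Proof.* Write $\Sigma=\{1,\dots,|\Sigma|\}$ with $\bullet=1$, and let $\beta=2|\Sigma|+1$. Put

$$f_\sigma(s)=\frac{2\sigma-1+s}{\beta},\qquad I_\sigma=f_\sigma([0,1]),\qquad I'_\sigma=f_\sigma\big([\tfrac1{2\beta},1-\tfrac1{2\beta}]\big).$$

The intervals $I_\sigma$ are disjoint and lie in $[1/\beta,1-1/\beta]$. Assign to $s\in I_\sigma$ the word consisting of $\sigma$ followed by the word of $f_\sigma^{-1}(s)$. Points outside these intervals have the empty word. A point with an infinite word lies in the interior of some $I'_\sigma$. Every coordinate of $\xi_0=\mathbf 1/(\beta-1)\in[0,1]^\nu$ has the word $\bullet^\infty$.

For each non-stopping tuple $\boldsymbol\sigma$, let $D_{\boldsymbol\sigma}=\prod_iI_{\sigma_i}$ and $D'_{\boldsymbol\sigma}=\prod_iI'_{\sigma_i}$. For a restart, put $F_{\boldsymbol\sigma}\equiv\xi_0$. For a replacement, put

$$F^i_{\boldsymbol\sigma}(\xi)=\operatorname{sat}\big(f_{\omega_i'}(f_{\omega_i}^{-1}(\xi^i))\big),$$

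where $f_\omega$ is the composition of the affine maps of the letters of $\omega$. Add the boxes $D_0=[0,\frac1{2\beta}]^\nu$ and $D_0'=[0,\frac1{4\beta}]^\nu$, with $F_0\equiv\xi_0$.

Let $D$ and $D'$ be the unions of all unprimed and all primed boxes. The unprimed boxes $D_k$ are disjoint, so the maps $F_k$ define a map $F$ on $D$. On $D\setminus D_0$ it performs one step of the stack program.

If $U$ rejects $w$, every orbit of $F$ leaves $D$. Indeed, an orbit remaining in $D\setminus D_0$ would give an infinite run, while an orbit visiting $D_0$ continues from $\xi_0$ and reaches a stopping tuple. If $U$ accepts $w$, the orbit of $\xi_0$ stays in the interior of $D'$ and returns to $\xi_0$ by a restart, after $n_0$ steps, say.

For a box $J=\prod_i[\alpha_i,\alpha_i']$, put

$$\chi_J(\xi)=\operatorname{sat}\Big(1-\lambda\sum_i\big[\operatorname{sat}(\alpha_i-\xi^i)+\operatorname{sat}(\xi^i-\alpha_i')\big]\Big).$$

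This function equals $1$ on $J$. Fix an integer $\lambda$ so large that $\chi_{D_k}$ vanishes on the other unprimed boxes and $\chi_{D_k'}$ vanishes outside $D_k$. Consider the simultaneous update

$$\xi^i\leftarrow\operatorname{sat}\sum_k\operatorname{sat}\big(F_k^i(\xi)+\chi_{D_k}(\xi)-1\big),\qquad
\varphi\leftarrow\operatorname{sat}\Big(3\varphi-3+2\sum_k\chi_{D_k'}(\xi)\Big).$$

On $D$, the new $\xi$ is $F(\xi)$. The new $\varphi$ is $0$ if $\varphi=0$ or $\xi\notin D$, and it is $1$ if $\varphi\ge2/3$ and $\xi\in D'$.

Evaluate these formulas with one auxiliary coordinate for each occurrence of $\operatorname{sat}$, and then copy the results to $\xi$ and $\varphi$. Each assignment takes two instructions (3.1), the first of which clears the target by adding $-1$. The numbers of coordinates and instructions do not depend on $w$, and $G(y)$ depends only on $(\xi,\varphi)$. Assertion 1 follows.

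For assertion 2, let $y^0$ have $\varphi=1$ and all other coordinates zero, and let $\rho_0=1/(4\beta)$. One pass takes every point within $\rho_0$ of $y^0$ to a point with $(\xi,\varphi)=(\xi_0,1)$. Put $n=2n_0$ and $y^*=G^n(y^0)$, so that $G^n(y^*)=y^*$. Points near $y^*$ visit the same primed boxes as $y^*$ until the next restart, which takes at most $n_0$ passes. One pass later their orbits agree with that of $y^*$. ∎

The next lemma executes the list (3.1) in continuous time.

**Lemma 3.4.** There is an integer $m$ such that from $w$ one can compute a rational matrix $B$, vector $c$ and number $\rho>0$ with the following properties. Denote by $q$ the last coordinate of the system $\dot z\doteq Bz+c$ on $Q_m$.

1. Every stationary point has $q=-1$. If $U$ rejects $w$, every solution has $q(t)=-1$ for all large $t$.
2. If $U$ accepts $w$, there is an absorbing periodic orbit $\Gamma_0$. Every solution with $|z(0)-\mathbf 1|\le\rho$ reaches $\Gamma_0$ and satisfies $q\ge1/2$ at all times.

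*Proof.* *Step 1: a clock.* On $Q_N$ consider

$$\dot u_0\doteq-u_{N-1},\qquad \dot u_j\doteq u_{j-1}\quad(1\le j<N).$$

Define $\psi$ by $\psi(t+\frac32N)=-\psi(t)$ and

$$\psi(t)=\begin{cases}-1+\frac12(t+\frac32)^2,&-\frac32\le t\le-\frac12,\\ t,&-\frac12\le t\le1,\\ 1,&1\le t\le\frac32(N-1).\end{cases}$$

On each piece, $\dot\psi(t)\doteq\psi(t+\frac32)$. Hence $u_j(t)=\psi(t-\frac32j)$ is a solution of period $3N$. For $t\in[-\frac12,0]$ it equals $(t,-1,\dots,-1)$.

On the segment

$$\mathcal E=\{u_0\le0,\ u_1=\dots=u_{N-1}=-1\},$$

only $u_0$ moves, with speed $1$. So all of $\mathcal E$ reaches the periodic orbit. By (P3) at $u^*=(-\frac38,-1,\dots,-1)$, the orbit is absorbing. Its basin is open and contains $\mathcal E$. We can therefore fix an integer $M_0\ge1$, independent of $w$, such that the basin contains

$$\Big\{u:\ u_0\le0,\ \sum_{j\ge1}(1+u_j)\le1/M_0\Big\}. \tag{3.2}$$

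*Step 2: exact addition.* Choose a positive integer $C$ such that $\theta_j(y)=\ell_j(y)/C$ satisfies $|\theta_j|\le1/4$ on $[0,1]^\mu$. Add variables $g_j,g_j',y^i\in[0,1]$ with

$$\dot g_j\doteq32\big(u_j+\theta_j(y)\big),\qquad \dot g_j'\doteq32u_j,\qquad \dot y^i\doteq C\sum_{j:\,i_j=i}(g_j-g_j').$$

Suppose that the clock is on its periodic orbit, with time normalised as in Step 1. Consider the disjoint windows $J_k=[\frac32k-\frac14,\frac32k+\frac12]$. For $k=j+lN$ we have $u_j(t)=(-1)^l(t-\frac32k)$ on $J_k$, and $(-1)^lu_j\ge\frac14$ between $J_k$ and $J_{k+N}$.

Since $\int_{1/4}^{1/2}32(s-\frac14)\,ds=1$, both $g_j$ and $g_j'$ finish $J_k$ at $1$ if $l$ is even, and at $0$ if $l$ is odd. They stay there until $J_{k+N}$. This holds regardless of their initial values and of the behaviour of $y$.

Consequently, once every pair has passed through a complete window, $g_j=g_j'$ outside the windows belonging to $j$. During $J_k$ only $y^{i_j}$ can move, so $\theta=\theta_j(y)$ is constant there. Put $s=t-\frac32k$ and $\Psi(s)=\min\{1,16\max(s,0)^2\}$. On $J_k$,

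$$g_j-g_j'=\begin{cases}\Psi(s+\theta)-\Psi(s),&l\text{ even},\\ \Psi(s)-\Psi(s-\theta),&l\text{ odd}.\end{cases}$$

This difference does not change sign. Its integral over $J_k$ is $\theta$, because $\Psi=0$ on $(-\infty,0]$ and $\Psi=1$ on $[\frac14,\infty)$. Thus $y^{i_j}$ moves monotonically to $\operatorname{sat}(y^{i_j}+\ell_j(y))$, which is exactly instruction $j$. Each period of the clock performs two passes.

If $u\in\mathcal E$, $u_0\le-\frac14$ and $g=g'=0$ at some moment, there is no transient: $y$ stays constant until the window $J_0$, and execution begins there.

*Step 3: the output.* Add $p\in[0,1]$ and $q\in[-1,1]$ with

$$\dot p\doteq-u_0-\frac18-M_0\Big(1-\varphi+\sum_{j\ge1}(1+u_j)\Big),\qquad \dot q\doteq p-\frac1{1000N}.$$

The right-hand side for $p$ is at most $-1/8$ if $\varphi=0$. By (3.2), the same holds if $u$ is outside the basin of the clock.

Suppose that $U$ rejects $w$. A solution either has $u$ outside this basin forever, or eventually executes the list cyclically, in which case $\varphi=0$ from some time on. In both cases $p$ eventually stays at $0$, and then $q$ stays at $-1$. At a stationary point, $u$ is outside the basin, whatever $w$ is. This proves assertion 1.

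Suppose that $U$ accepts $w$. By Step 2 and Lemma 3.3, the point $(u,g,g',y)=(u^*,0,0,y^*)$ is periodic. Its orbit is absorbing, by (P3) applied to $u_1,\dots,u_{N-1},g,g'$ and by the identity $G^n\equiv y^*$ on $\mathcal W$. The orbit is reached by every solution starting from a state with

$$u\in\mathcal E,\qquad u_0\le-\tfrac14,\qquad g=g'=0,\qquad y\in\mathcal W. \tag{3.3}$$

In the normalisation of Step 1, such a solution starts at a time in $[-1,-\frac14]$. On each interval $[3Nl-\frac12,3Nl-\frac14]$ with $l\ge1$, it has $\varphi=1$, and the right-hand side for $p$ is at least $1/8$. Hence $p(t)\ge(t-3Nl+\frac12)/8$ there. The integral of $p$ over any interval of length $3N$ in $[0,\infty)$ is therefore at least $1/256>3/1000$. By (2.1), $q$ never falls below its initial value by more than $(3N+1)/(1000N)<1/4$.

Along the periodic orbit each $u_j$ has mean zero, so the right-hand side for $p$ has negative mean. We have just seen that the right-hand side for $q$ has positive mean. Two applications of (P2) give an absorbing orbit $\Gamma_0$ of the whole system.

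Finally, apply (P3) at the vertex $u=-\mathbf 1$, $g=g'=0$, $y=y^0$, $p=0$, $q=1$, with $\kappa=\min\{\rho_0,1/4\}$. For every $w$ this gives a computable $\rho$ such that solutions starting within $\rho$ of the vertex reach (3.3) while $q\ge3/4$. By (P1), we may rescale and reflect the coordinates other than $q$ so that the state space becomes $Q_m$ and this vertex becomes $\mathbf 1$. This proves assertion 2. ∎

We now place this affine system on a face of a stable linear system.

**Lemma 3.5.** From $w$ one can compute a rational Hurwitz matrix $A'$ and a rational $\rho'\in(0,\frac12]$ such that $0$ is the only stationary point of $\dot x\doteq A'x$ on $Q_{2m+2}$, and:

1. if $U$ rejects $w$, every solution tends to $0$, uniformly in the initial point;
2. if $U$ accepts $w$, there is an absorbing periodic orbit $\Gamma'$ whose basin contains all points within $\rho'$ of $\mathbf 1$. A fixed coordinate $a$ equals $1$ on $\Gamma'$.

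*Proof.* Choose an integer $L\ge\max\{\|B\|+1,\|c\|\}$, and put $\Lambda=4L^2+2L$ and $\eta=1/(400Lm)$. For $z,v\in Q_m$ and $a,b\in[-1,1]$, consider

$$\begin{aligned}\dot z&\doteq Bz+ac-L(v-a\mathbf 1),&\qquad \dot a&\doteq100(2b-a),\\ \dot v&\doteq\Lambda(z-v+3a\mathbf 1),& \dot b&\doteq b-a+\eta q,\end{aligned} \tag{3.4}$$

where $q$ is the last coordinate of $z$. Let $A'$ be the matrix of this system. All differential inequalities below hold almost everywhere.

*Step 1: a Lyapunov norm.* The right-hand side for $z$ is

$$f=(B-LI)z-L(v-z)+a(c+L\mathbf 1).$$

We have $\|\dot z\|\le\|f\|\le2L\|z\|+L\|v-z\|+2Lm|a|$. Since $0,z\in Q_m$, outward normals at $z$ have nonnegative inner product with $z$, and outward normals at $v$ have nonnegative inner product with $v-z$. Therefore

$$\begin{aligned}\tfrac d{dt}\|z\|&\le-\|z\|+L\|v-z\|+2Lm|a|,\\ \tfrac d{dt}\|v-z\|&\le-(\Lambda-L)\|v-z\|+2L\|z\|+(3\Lambda+2L)m|a|.\end{aligned}$$

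For $W=\|z\|+\|v-z\|/(4L)$, this gives $\dot W\le-W/2+7Lm|a|$.

Put $o=a-2b$ and $Y=(2b^2+o^2)^{1/2}$, so that $|a|\le2Y$. When $a$ and $b$ are not being projected,

$$Y\dot Y=-2b^2-98o^2+2\eta q(b-o)\le-Y^2+3\eta WY.$$

The norm $V=W+28LmY$ then satisfies

$$\dot V\le-\big(\tfrac12-84Lm\eta\big)W-14LmY\le-V/4. \tag{3.5}$$

The same computation applies to the unprojected system, so $A'$ is Hurwitz.

*Step 2: global behaviour.* Let $\bar a$ be the projection of $2b$ on $[-1,1]$. Since $|\dot b|\le3$, the function $\bar a$ is $6$-Lipschitz in time. If $a>\bar a$, then $2b\le\bar a$ and $\dot a\le-100(a-\bar a)$. The case $a<\bar a$ is symmetric. Hence $\limsup|a-\bar a|\le0.06$.

For large $t$, the right-hand side for $b$ is therefore within $0.1$ of

$$b-\bar a=-\operatorname{sgn}(b)\min\{|b|,1-|b|\}.$$

So $|b|$ decreases with speed at least $0.15$ whenever $\frac14\le|b|\le\frac34$. This leaves two possibilities.

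In the first, $|b|\le\frac14$ for all large $t$. Then also $|a|<1$ eventually, and (3.5) shows that the solution tends to $0$.

In the second, $|b|>\frac34$ for all large $t$, and by symmetry we may assume $b>\frac34$. Then eventually $a\equiv1$, and afterwards $v\equiv\mathbf 1$. From then on $\dot z\doteq Bz+c$. If $U$ rejects $w$, or if the solution is stationary, Lemma 3.4 gives $q\equiv-1$ eventually. But then $\dot b\le-\eta$ for all large $t$, which is impossible.

This proves uniqueness of the stationary point and the convergence in assertion 1. The convergence is uniform, because the cube is compact and $0$ has arbitrarily small forward invariant open neighbourhoods.

*Step 3: the periodic orbit.* Let $U$ accept $w$. On the face $\{v=\mathbf 1,\ a=b=1\}$, the right-hand sides for $v,a,b$ are strictly positive whenever $q>0$. Thus solutions from Lemma 3.4 with $q>0$ are solutions of (3.4) on this face.

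Since $q\ge1/2$ on $\Gamma_0$, the set $\Gamma'=\Gamma_0\times\{\mathbf 1\}$ is a periodic orbit. Solutions of $\dot z\doteq Bz+c$ starting close enough to $\Gamma_0$ reach it in bounded time and, by continuity, keep $q>0$ meanwhile. Hence $\Gamma'$ is absorbing by (P3). Applying (P3) at $\mathbf 1$ with $\kappa=\rho$ gives a computable $\rho'$. ∎

It remains to enlarge the basin.

*Proof of Theorem 3.1.* Choose an integer $H\ge|A'|$, and put

$$M=2+\frac{4H}{\rho'},\qquad \tau_0=\frac{\varepsilon}{8M},\qquad M'=\frac2\varepsilon\Big(H+\frac2{\tau_0}\Big).$$

Append two coordinates $s_1,s_2\in[-1,1]$ and consider

$$\dot x\doteq A'x+M'(s_1-s_2)\mathbf 1,\qquad \dot s_i\doteq Ma-s_i\quad(i=1,2). \tag{3.6}$$

Thus $d=2m+4$. Let $\delta=s_1-s_2$. In the variables $(\delta,x,s_2)$, the matrix of (3.6) is block triangular with diagonal blocks $-1,A',-1$, so it is Hurwitz.

Monotonicity of the normal cone gives $\delta\dot\delta\le-\delta^2$. Hence $\delta$ tends to zero exponentially, never changes sign, and stays at zero once it gets there. At a stationary point $\delta=0$, so $x=0$ by Lemma 3.5, and then $s_1=s_2=0$.

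Suppose that $U$ rejects $w$, and let $\phi'$ be the semiflow of Lemma 3.5. Applying Lemma 2.2 to $x$ on the intervals $[t,t+T]$ gives $\limsup_{t\to\infty}|x(t)|\le\sup|\phi'_T|$ for every $T$. Thus $x(t)\to0$, and consequently $s_i(t)\to0$.

Suppose that $U$ accepts $w$. By (P3) and Lemma 3.5, $\Gamma=\Gamma'\times\{(1,1)\}$ is an absorbing orbit. Let $\delta(0)\ge\varepsilon$. Since $|\dot s_i|\le2M$, we have $\delta\ge\varepsilon/2$ on $[0,\tau_0]$. On this interval every right-hand side for $x$ is at least $2/\tau_0$, so $x(\tau_0)=\mathbf 1$.

As $\delta\ge0$, the coordinates of $x$ can then decrease with speed at most $H$. They remain at least $1-\rho'$ until time $\tau_1=\tau_0+\rho'/H$. On $[\tau_0,\tau_1]$ we therefore have $Ma-s_i\ge M/2-1=2H/\rho'$, which gives $s_1(\tau_1)=s_2(\tau_1)=1$.

From then on $\delta=0$, and $x$ follows $\phi'$ from a point within $\rho'$ of $\mathbf 1$. It reaches $\Gamma'$, where $a=1$, so the full solution reaches $\Gamma$. By symmetry, solutions with $\delta(0)\le-\varepsilon$ reach $-\Gamma$.

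Multiplying the matrix of (3.6) by a common denominator of its entries gives $A$. ∎

## 4. Applications

We return to (SA) with the mean field (1.1).

**Definition 4.1.** Let $K_0$ be a compact convex set with $0$ in its interior. A Hurwitz matrix $A$ is *safe for $K_0$* if there is $\varrho>0$ such that, whenever $|x^*|\le\varrho R$, the algorithm on $K=RK_0$ converges to $x^*$ almost surely, for every initial point and all admissible steps and noise.

It is *$\varepsilon$-trapping* if there is $\varrho>0$ such that, for all $R$ and $x^*$ and all admissible steps and noise, the algorithm on $K=RQ_d$ satisfies

$$x_n\in R\mathcal B_\varepsilon\ \text{ and }\ \Delta_n\le\varrho\quad\Longrightarrow\quad\liminf_{l\to\infty}|x_l-x^*|\ge R/4.$$

For a trapping matrix, enlarging the cube does not help. Fix $x^*$, admissible steps with $\sup_n\gamma_n<\varrho$, and admissible noise sequences. Let $x_1$ be uniformly distributed on $RQ_d$. As $R\to\infty$, we have $\Delta_1\to\sup_n\gamma_n$ almost surely, so

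$$\limsup_{R\to\infty}\mathbb P(x_n\to x^*)\le\varepsilon.$$

We first record the elementary situation in which no failure is possible.

**Proposition 4.2.** In any dimension $d\ge2$, all Hurwitz matrices are safe for $K_0$ if and only if $K_0$ is a Euclidean ball centred at $0$.

*Proof.* Let $K_0$ be such a ball. The projection at step $n$ is multiplication by some $\vartheta_n\in(0,1]$. The Lyapunov equation for $A$ provides a norm $\|\cdot\|_*$ and $c>0$ such that $\|I+\gamma A\|_*\le1-c\gamma$ for small $\gamma>0$. Put $E_n=\sum_{k\ge n}\gamma_ke_k$ and $y_n=x_n-x^*+E_n$. Then

$$y_{n+1}=\vartheta_n\big[(I+\gamma_nA)y_n+\gamma_n(r_n-AE_n)\big]+(1-\vartheta_n)(E_{n+1}-x^*).$$

Almost surely $E_n\to0$ and $r_n\to0$. Hence, for each $\lambda>\|x^*\|_*$ and all large $n$,

$$(\|y_{n+1}\|_*-\lambda)_+\le(1-c\gamma_n)(\|y_n\|_*-\lambda)_+. \tag{4.1}$$

It follows that $\limsup\|x_n-x^*\|_*\le\|x^*\|_*$. If $|x^*|/R$ is small enough, the iterates eventually lie in the interior of $K$, so $\vartheta_n=1$ for large $n$. Then (4.1) holds for every $\lambda>0$, and $x_n\to x^*$.

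Conversely, suppose that some $x\in\partial K_0$ has an outward normal $u$ not parallel to $x$. Define $Ax=u$, $Au=-x-u$, and $A=-I$ on a complement of their span. This matrix is Hurwitz. With $x^*=0$ and no noise, the algorithm started at $Rx$ never moves, so $A$ is not safe.

If all normals are radial, then $\|y\|\cos\alpha\le\|x\|$ for boundary points $x,y$ at angle $\alpha$. Subdividing the angle gives $\|y\|\cos^k(\alpha/k)\le\|x\|$ for all large $k$. Thus the norm is constant on $\partial K_0$. ∎

For the cube, the answer is as follows.

**Theorem 4.3.** Let $d$ be as in Theorem 3.1, and let $\varepsilon\in(0,1)$ be rational. Let $\mathcal H$ be the set of Hurwitz matrices $A\in\mathbb Z^{d\times d}$ for which $0$ is the only stationary point of $\dot x\doteq Ax$ on $Q_d$.

1. No computable set contains all matrices in $\mathcal H$ that are safe for $Q_d$ and none of those that are $\varepsilon$-trapping.
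2. Fix $R>0$ and $x_1\in[-R,R]^d$, and let $e_n$ be independent standard Gaussian vectors. No algorithm decides, given $A\in\mathcal H$, whether
$$x_{n+1}=\Pi_{[-R,R]^d}\Big(x_n+\frac1n(Ax_n+e_n)\Big)$$
converges to $0$ almost surely.

*Proof.* Let $A\in\mathcal H$ be the matrix that Theorem 3.1 assigns to $(w,\varepsilon)$.

Suppose that $U$ rejects $w$. As in Lemma 3.5, solutions converge uniformly, so there is $T$ with $|\phi_t|\le1/4$ on $Q_d$ for all $t\ge T$. Put $\varrho=1/(8C_{T+1})$ and let $|x^*|\le\varrho R$. For each large $l$, choose $n$ with $T\le t_l-t_n\le T+1$. By (2.2), almost surely $|x_l|\le R/2$ for all large $l$.

A nontrivial projection lands on the boundary, so only finitely many projections are nontrivial. The argument for (4.1) with $\vartheta_n=1$ now gives $x_n\to x^*$. Hence $A$ is safe.

Suppose that $U$ accepts $w$. Choose $\kappa\in(0,\frac12)$ so that the closed $\kappa$-neighbourhood $O$ of $\Gamma\cup(-\Gamma)$ lies in the union of the two basins. By compactness, there is $T\ge1$ with

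$$\phi_t(\mathcal B_\varepsilon\cup O)\subseteq\Gamma\cup(-\Gamma)\qquad\text{for all }t\ge T.$$

Put $\varrho=\min\{1/4,\kappa/C_{3T}\}$, and assume $x_n\in R\mathcal B_\varepsilon$ and $\Delta_n\le\varrho$. By (2.2), $x_l/R\in O$ whenever $T\le t_l-t_n\le3T$.

For any later $l$, there is $k$ with $T\le t_l-t_k\le2T$, and then $t_k-t_n>T$. By induction $x_k/R\in O$, so (2.2) gives $x_l/R\in O$. Thus $|x_l|\ge R/2$ for all large $l$, while $|x^*|\le R/4$. Hence $A$ is $\varepsilon$-trapping.

A computable set as in assertion 1 would therefore separate the words rejected by $U$ from the accepted words, contrary to the choice of $U$.

For assertion 2, it suffices to show that a trapping matrix fails with positive probability. Here $\Delta_n\to0$ almost surely, so $\mathbb P(\Delta_n\le\varrho)>0$ for some $n\ge2$. This event depends only on $e_n,e_{n+1},\dots$, and is therefore independent of $x_n$. Also $\mathbb P(x_n\in R\mathcal B_\varepsilon)>0$, because $\mathcal B_\varepsilon$ contains an open subset of $\mathbb R^d$ and $e_{n-1}$ has a positive density. Both events thus occur together with positive probability. ∎

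The construction also limits the search for the Lyapunov functions assumed in [3, Theorem 4.1].

**Corollary 4.4.** There is no computable function $D$ such that every $A\in\mathcal H$ that is safe for $Q_d$ admits a polynomial $V$ of degree at most $D(A)$ with

$$\langle\nabla V(x),\Pi_{T_{Q_d}(x)}(Ax)\rangle<0\qquad\text{for all }x\in Q_d\setminus\{0\},$$

where $T_{Q_d}(x)$ is the tangent cone.

*Proof.* For a given degree, the existence of $V$ is a first-order sentence over the real field, and is decidable by Tarski's theorem [16]. If $D$ existed, this sentence would be true for the matrices of rejected words. It is false for the matrices of accepted words, which have periodic orbits. This would separate the two sets of words. ∎

The first half of the proof of Proposition 4.2 uses only that an exterior point is multiplied by a number in $(0,1]$ and lands on the boundary. It therefore applies to the cube if $\Pi_K$ is replaced by the rescaling $x\mapsto x/\max\{1,|x|/R\}$. With this change, (SA) converges to the root on every sufficiently large cube, for every Hurwitz matrix.

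## References

[1] B. Baeumer and C. Kresin. Undecidability of stationarity for signed ReLU Hawkes processes. arXiv:2612.04766, 2026.

[2] V. D. Blondel, O. Bournez, P. Koiran and J. N. Tsitsiklis. The stability of saturated linear dynamical systems is undecidable. *J. Comput. System Sci.*, 62(3):442–462, 2001.

[3] M. Borowski and B. Miasojedow. Convergence of projected stochastic approximation algorithm. arXiv:2501.08256, 2025.

[4] P. Dupuis and A. Nagurney. Dynamical systems and variational inequalities. *Ann. Oper. Res.*, 44, 1993.

[5] D. Gamarnik and D. Katz. Stability of Skorokhod problem is undecidable. arXiv:1007.1694, 2010.

[6] P. K. Hooper. The undecidability of the Turing machine immortality problem. *J. Symbolic Logic*, 31:219–234, 1966.

[7] S. Kamal. Stabilization of stochastic approximation by step size adaptation. arXiv:1007.4689, 2010.

[8] M. Korda. Lyapunov stability of polynomial vector fields is undecidable. arXiv:2609.22058, 2026.

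[9] Ł. Kruk, J. Lehoczky, K. Ramanan and S. Shreve. An explicit formula for the Skorokhod map on $[0,a]$. *Ann. Probab.*, 35:1740–1768, 2007.

[10] H. J. Kushner and G. G. Yin. *Stochastic Approximation and Recursive Algorithms and Applications*. Springer, 2003.

[11] D. Liu and A. N. Michel. *Dynamical Systems with Saturation Nonlinearities: Analysis and Design*. Springer, 1994.

[12] R. Mantri, A. Saberi and V. Venkatasubramanian. Stability analysis of continuous time planar systems with state saturation nonlinearity. *IEEE Trans. Circuits Systems I*, 45, 1998.

[13] H. Rogers, Jr. *Theory of Recursive Functions and Effective Computability*. McGraw-Hill, 1967.

[14] I. O. Shevchenko, J. Liu and X. Liu. Global asymptotic stability of homogeneous polynomial vector fields is undecidable. arXiv:2610.12434, 2026.

[15] H. T. Siegelmann and E. D. Sontag. On the computational power of neural nets. *J. Comput. System Sci.*, 50:132–150, 1995.

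[16] A. Tarski. *A Decision Method for Elementary Algebra and Geometry*. University of California Press, 1951.
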